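\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Nd}{\mathcal N}
\newcommand{\Risk}{\mathcal R_n}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{The critical degree of a polynomial trend in the spectral estimation of a Gaussian process observed at dense or Poisson times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process with stationary increments is observed at $n+1$ times spanning $[0,T_n]$, on top of an unknown polynomial trend of degree $m$ with unrestricted coefficients. The wavelet estimator of the spectral density $f(\xi)$ proposed by Bardet and Bertrand tolerates any fixed $m$. We determine how large $m$ can be, for any estimator, when $f$ is $\beta$-H\"older near $\xi>0$, with $\beta\ge1$. For dense observation times of the kind used by these authors, and under a power bound on the tail of $f$, the critical degree is $\xi T_n/2$. For Poisson times with a fixed mean duration $\delta$, it is $n\sin\big((\xi\delta\wedge\pi)/2\big)$. In both cases, a degree smaller by a constant factor leaves the minimax rate $T_n^{-\beta/(2\beta+1)}$ unchanged, and a degree larger by a constant factor rules out uniform consistency. On a sufficiently fine regular grid we also find the order of the minimax risk across the transition. At the critical degree it is $T_n^{-2\beta/(4\beta+3)}$.
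\end{abstract}

\section{Introduction}

Physiological, geophysical and financial records are often sampled at irregular times, and they are seldom centered. They are commonly described as the sum of a trend and of a Gaussian process whose spectral density $f$ is the object of interest. The trend has to be eliminated, and part of the spectrum is eliminated with it.

Consider the example which motivates Bardet and Bertrand (2010). Heart rate is recorded for many hours, at the times of the beats, and its spectrum is wanted at frequencies down to $0.04$ Hz. Meanwhile the baseline drifts with the activity of the subject. A polynomial which follows such a drift needs a degree that grows with the length of the record.

From observations at random times $0=t_0<\dots<t_n=T_n$, Bardet and Bertrand build a wavelet estimator of $f(\xi)$. Its rate is arbitrarily close to $T_n^{-2/5}$ when $f$ is twice continuously differentiable and the times are dense enough. One of its advantages over the periodogram is their Corollary~2: the result survives the addition of a polynomial trend of fixed degree $m$, whatever its coefficients. We ask how far this robustness can be pushed by any method, and we obtain three answers.
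\begin{itemize}
\item For dense times, as in their work, the critical degree is $\xi T_n/2$. No choice of times allows a larger one (Theorem~\ref{th:dense}).
\item For Poisson times with a fixed mean duration $\delta$, and $m\sim\mu n$ with $\mu<1$, there is a cut-off frequency
\[
\Omega=\frac2\delta\arcsin\mu .
\]
Above $\Omega$ the minimax rate is the same as without trend. Below $\Omega$ no estimator is uniformly consistent, and this negative part holds for all durations which obey the strong law of large numbers (Theorem~\ref{th:poisson}). Although Poisson sampling has no aliasing, the Nyquist frequency $\pi/\delta$ reappears as the limit of $\Omega$ when $\mu\to1$.
\item On a fine regular grid the transition has an exponent of its own. For smoothness $\beta=2$, the rate $T_n^{-2/5}$ becomes $T_n^{-4/11}$ at the critical degree (Theorem~\ref{th:critical}).
\end{itemize}

Section~\ref{sec:problem} sets out the model and reviews earlier work. Section~\ref{sec:main} introduces wavelet coefficients which are insensitive to the trend and states the theorems. Section~\ref{sec:examples} evaluates them in a few cases. All proofs are in the Appendix.

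\section{Description of the problem}\label{sec:problem}

Let $X$ be a measurable version of the real centered Gaussian process
\begin{equation}\label{eq:X}
X(t)=\int_\R (e^{itu}-1)\,f^{1/2}(u)\,dW(u),
\end{equation}
where $W$ is a Hermitian complex white noise with $\E|\int g\,dW|^2=\int|g|^2$. We observe the times $0=t_0<\dots<t_n=T_n$ and the values
\[
Y(t_j)=X(t_j)+P(t_j),\qquad 0\le j\le n .
\]
The trend $P$ is an unknown element of the space $\mathcal P_m$ of real polynomials of degree at most $m=m_n$. The times may depend on $n$. They are independent of $X$, and their law does not depend on $(f,P)$. We write $\Delta_j=t_{j+1}-t_j$.

Fix $\xi>0$, $\beta\ge1$, $M>0$ and $H>0$. We use two classes of spectral densities.

\medskip\noindent
{\bf Class $\F$.} {\em The function $f$ is even and non-negative, $\int(1\wedge u^2)f(u)\,du\le M$, and the H\"older norm of order $\beta$ of $f$ on $[\xi/2,2\xi]$ is at most $M$.}

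\medskip\noindent
{\bf Class $\F_H$.} {\em The function $f$ belongs to $\F$, and $f(u)\le M|u|^{-2H-1}$ for $|u|\ge2\xi$.}

\medskip\noindent
For integer $\beta$, the H\"older condition means that $f^{(\beta-1)}$ is Lipschitz. Each density allowed in Proposition~2 of Bardet and Bertrand (2010) belongs to $\F_H$ with $\beta=2$ and $M$ large enough. For $\mathcal G=\F$ or $\F_H$, the minimax risk is
\[
\Risk(\mathcal G)=\inf_{\widehat f}\ \sup_{f\in\mathcal G,\ P\in\mathcal P_m}\big(\E|\widehat f-f(\xi)|^2\big)^{1/2}.
\]
By Jensen's inequality, allowing randomized estimators does not change it.

We write $\br{z}=1+|z|$ and $\widehat g(u)=\int e^{-iut}g(t)\,dt$. The Euclidean norm is $|\cdot|$, and $\|Z\|_p=(\E|Z|^p)^{1/p}$. The positive constants $c,C$ may change from line to line, but they do not depend on $n$, $f$ or $P$. The relation $a_n\asymp b_n$ means $c\le a_n/b_n\le C$ for large $n$, and $O(S^{-\infty})$ means $O(S^{-p})$ for every $p$. We fix an even smooth function $\chi_0:\R\to[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$.

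\subsection*{Comments on the model}
\begin{enumerate}
\item No bound is placed on the coefficients of $P$. This is the kind of robustness that vanishing moments or least squares residuals provide, and our lower bounds use it. A trend of restricted size would be a different problem.
\item Our estimators do not change when any element of $\mathcal P_m$, even a random one, is added to the data. Thus they apply as well to a stationary process, which differs from (\ref{eq:X}) by a random constant. For the same reason, when we study them we may move the origin of time to any deterministic point and keep (\ref{eq:X}).
\end{enumerate}

\subsection*{Spectral estimation and trend removal, state of the art}

Alias-free sampling goes back to Shapiro and Silverman (1960). Estimators for stationary processes observed at Poisson or more general random times were studied by Masry (1978) and Lii and Masry (1994). More recent work on irregular times includes Kartsioukas, Stoev and Hsing (2023), who also obtain minimax rates on grids, and Geoga and Beckman (2025). These works are not concerned with trends of growing degree. For regularly spaced data, Hannan (1958) studied spectral estimation after regression on a fixed set of functions. Chan, Hayya and Ord (1977) and Nelson and Kang (1981) described the distortions that detrending can produce. We know of no earlier result which locates the critical degree for the estimation of $f(\xi)$, or which keeps the optimal rate at random times when the degree is proportional to $T_n$.

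\subsection*{Polynomials of high degree}

Both thresholds have roots in approximation theory. The value $\xi T_n/2$ is the classical rule that polynomials need $\pi$ degrees of freedom per wavelength to resolve a sine wave; see Gottlieb and Orszag (1977) and Adcock and Huybrechs (2011). Huang (2026) studies the local resemblance between polynomials and band-limited functions in a general setting. The arcsine in $\Omega$ comes from the constrained equilibrium measure of Rakhmanov (1996), which governs polynomials on an equally spaced grid; see also Rakhmanov (2007) and Kuijlaars (2023).

Potential theory controls a polynomial up to a factor $e^{o(n)}$. This is enough for our impossibility results, but an optimal rate requires bounds of order one. We obtain them around most points of the central part of the record, in spite of the gaps and clusters of a Poisson sample. For this purpose we localize Lagrange interpolation with a fast decreasing polynomial, a classical device (see Ivanov and Totik, 1990), built here from the products of Ingham (1934). The remaining points are treated as missing data, in the manner of Jones (1962) and Parzen (1963).

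\section{Main results}\label{sec:main}

\subsection{Wavelet coefficients insensitive to the trend}\label{sec:coef}

For $0<\kappa<1$, Rakhmanov's density is
\begin{equation}\label{eq:nu}
\nu_\kappa(x)=\frac1\pi\arcsin\Big(1\wedge\frac{\kappa}{\sqrt{1-x^2}}\Big)\,{\bf 1}_{|x|<1}.
\end{equation}
It has mass $\kappa$ and is at most $1/2$. Fix $\rho,\theta>0$, $\kappa\in(0,1)$ and $\tau\in(0,\pi)$ such that
\begin{equation}\label{eq:param}
2\rho\arcsin\kappa+3\tau\le\xi,\qquad \tau\le\theta/10 .
\end{equation}
We work in a time window $[-S,S]$. A subset $\Nd\subset[-S,S]$ of the observation times, called the nodes, is set aside to remove the trend. The nodes should roughly follow the intensity $2\rho\,\nu_\kappa(t/S)$, which is at most $\rho$. Their discrepancy is
\[
D(t)=\#\big(\Nd\cap(-\infty,t]\big)-\int_{-\infty}^t2\rho\,\nu_\kappa(s/S)\,ds .
\]
An integer $k$ is called {\em $A$-regular} if, for all $t\in\R$ and $x\in\Nd$,
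\begin{equation}\label{eq:regular}
|D(t)-D(k)|\le A\br{t-k}^{2/3},\qquad
\sum_{x'\in\Nd\setminus\{x\}}\log^+\frac1{|x-x'|}\le A\br{x-k}^{2/3}.
\end{equation}

Let $\tau_j$ be proportional to $j^{-5/4}$, with $\sum_{j\ge1}\tau_j=\tau$, and put
\[
\varphi(z)=\prod_{j\ge1}\frac{\sin(\tau_jz)}{\tau_jz},\qquad \Lambda(z)=\prod_{x\in\Nd}(z-x).
\]
Let $q$ be the Taylor polynomial of $\varphi$ at $0$ of order $\lfloor\theta S\rfloor$. We define interpolation weights and residuals by
\[
\ell_x(z)=\frac{\Lambda(z)\,q(z-x)}{\Lambda'(x)\,(z-x)},\qquad
R(t)=Y(t)-\sum_{x\in\Nd}\ell_x(t)\,Y(x),
\]
where $Y=X+P$. The residual can be computed at every observation time. Finally, let
\[
\widetilde X(t)=\sum_{x\in\Nd}\ell_x(t)X(x),\qquad
\psi_k(t)=e^{i\xi t}\varphi(t-k){\bf 1}_{|t-k|\le\sqrt S},\qquad
d_k=\int_\R e^{i\xi t}\varphi(t-k)X(t)\,dt .
\]
The $d_k$ are the wavelet coefficients one would use if $X$ were observed continuously and without trend. At regular points they can be recovered from $R$.

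\begin{Prop}\label{prop:coef}
Assume (\ref{eq:param}), and let $\Nd$ be deterministic with $\#\Nd\ge m+1+\theta S$. Then $R=X-\widetilde X$ for every $P\in\mathcal P_m$. Moreover, there is $\theta'\in(0,1/3)$, depending only on $\rho,\kappa,\tau$, with the following property. For fixed $A$ and large $S$, uniformly in $\Nd$, in $f\in\F$ and in the $A$-regular integers $k$ with $|k|\le\theta'S$,
\begin{align}
\|R(t)\|_4+\|\widetilde X'(t)\|_4&\le C\exp\big(C|t-k|^{3/4}\big)\qquad\mbox{for }|t-k|\le\sqrt S+1,\label{eq:Rbound}\\
\Big\|\int\psi_k(t)R(t)\,dt-d_k\Big\|_4&=O(S^{-\infty}).\label{eq:Rcoef}
\end{align}
\end{Prop}

Our estimators are quadratic forms in approximations of $\int\psi_kR$. We use Riemann sums for dense times, and two independent unbiased sums for Poisson times.

\subsection{The critical degree}

\begin{Theo}[Dense times]\label{th:dense}
Let the observation times be deterministic, with $T_n\to\infty$.
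\begin{enumerate}
\item[(i)] If $\liminf 2m_n/T_n>\xi$, then $\liminf\Risk(\F_H)>0$.
\item[(ii)] If $\limsup 2m_n/T_n<\xi$ and
\begin{equation}\label{eq:dense}
\sum_{j=0}^{n-1}\Delta_j^{\,2+(2H\wedge1)}\longrightarrow0,
\end{equation}
then $\Risk(\F_H)\asymp T_n^{-\beta/(2\beta+1)}$.
\end{enumerate}
\end{Theo}

\begin{rem}
For random times the theorem is used conditionally on the times. Condition (\ref{eq:dense}) holds in probability under the hypotheses of Theorem~1 of Bardet and Bertrand (2010). Indeed, they take $\Delta_j=\delta_nL_j$ with $\sup_j\E L_j^s<\infty$, and they require $n\delta_n^{1+p}\to0$ for an exponent $p$ which satisfies $0<p\le(s-1)\wedge(1+(H\wedge1))$. Hence $\E\sum_j\Delta_j^{1+p}\to0$, and $1+p\le2+(2H\wedge1)$.
\end{rem}

When the mean duration stays fixed, the trend can take up a positive fraction of the degrees of freedom, and the threshold changes.

\begin{Theo}[Fixed mean duration]\label{th:poisson}
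Let $\Delta_j=\delta L_j$, where $\delta>0$ is fixed and $(L_j)_{j\ge0}$ is a sequence of positive random variables. Suppose that $m_n/n\to\mu\in[0,1)$, and put $\Omega=(2/\delta)\arcsin\mu$.
\begin{enumerate}
\item[(i)] If $\xi<\Omega$ and $(L_0+\dots+L_{n-1})/n\to1$ almost surely, then $\liminf\Risk(\F_H)>0$.
\item[(ii)] If $\xi>\Omega$ and the $L_j$ are independent exponential variables with mean $1$, then
\[
\Risk(\F)\asymp\Risk(\F_H)\asymp n^{-\beta/(2\beta+1)}.
\]
\end{enumerate}
\end{Theo}

\begin{rem}
The risk is non-decreasing in $m$, and for $m\ge n$ the trend can fit any data. The critical degree for Poisson times is therefore $n\sin\big((\xi\delta\wedge\pi)/2\big)$. In (ii), away from $\pm\xi$, the class $\F$ only bounds the integral which makes (\ref{eq:X}) meaningful.
\end{rem}

\subsection{The risk near the critical degree}

On a regular grid the transition can be described completely, up to constants.

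\begin{Theo}\label{th:critical}
Let $t_j=j\delta_n$, where $\delta_n=n^{-d}$, $0<d<1$ and $d(2H+1)\ge(1-d)\beta/(2\beta+1)$. Let $m_n<n$ and put
\[
\Omega_n=\frac2{\delta_n}\arcsin\frac{m_n+1}{n+1},\qquad \varepsilon_n=\xi-\Omega_n,\qquad h_n^*=T_n^{-2/(4\beta+3)} .
\]
If $\varepsilon_n\to0$, then
\[
\Risk(\F_H)\asymp
\begin{cases}
\big(T_n\sqrt{\varepsilon_n}\big)^{-\beta/(2\beta+1)}&\mbox{if }\varepsilon_n\ge h_n^*,\\[1mm]
T_n^{-2\beta/(4\beta+3)}&\mbox{if }|\varepsilon_n|\le h_n^*,\\[1mm]
|\varepsilon_n|^\beta&\mbox{if }\varepsilon_n\le-h_n^* .
\end{cases}
\]
\end{Theo}

The condition on $d$ makes aliasing negligible. The three regimes can be understood as follows. Polynomials oscillate most slowly in the middle of the record, so the trend first hides the frequency $\xi$ near the two ends. In the first regime, a central stretch with length of order $T_n\sqrt{\varepsilon_n}$ remains informative. In the third regime nothing remains, and $f(\xi)$ has to be extrapolated from frequencies above $\Omega_n$. The second regime balances these two effects.

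\section{Numerical examples}\label{sec:examples}

The values in this section are computed from the theorems. No simulation is involved.

\subsection{Poisson times}

The table gives the critical value of $m/n$ and the bound obtained from the rule $m=\xi T_n/2$. The first row is also the value that a simple count of Fourier frequencies below $\xi$ would suggest.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Frequency relative to Nyquist, $\xi\delta/\pi$ & 0.10&0.25&0.50&0.75&1\\ \hline
Critical ratio, $\sin(\xi\delta/2)$ & 0.156&0.383&0.707&0.924&1\\ \hline
Bound valid for all times, $\xi\delta/2$ & 0.157&0.393&0.785&1.178&1.571\\ \hline
\end{tabular}
\end{center}

\subsection{Regular times}

Take $\beta=2$ and $\delta_n=n^{-0.6}$, the mesh used in the simulations of Bardet and Bertrand. Theorem~\ref{th:critical} then applies for every $H>0$, with $\Omega_n=2m_n/T_n+O(1/T_n)$. The risk has order $T_n^{-4/11}$ whenever $m_n=\xi T_n/2+O(T_n^{9/11})$. For $9/11<a<1$, it has order $T_n^{-(1+a)/5}$ when $m_n=\lfloor\xi T_n/2-T_n^a\rfloor$, and order $T_n^{-2(1-a)}$ when $m_n=\lfloor\xi T_n/2+T_n^a\rfloor$.

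\section*{Conclusion}

For dense times and for Poisson times, the robustness of spectral estimation to polynomial trends extends from fixed degrees to degrees proportional to the length of the record, with no loss in rate. Theorems~\ref{th:dense} and~\ref{th:poisson} give the exact proportion at which it stops.

Some questions remain open. We bound risks and do not prove central limit theorems, and we have not tried to make the constants small. With a fixed mean duration, the positive result is proved only for Poisson times, and other alias-free schemes should be examined. Finally, we do not know whether the exponent of Theorem~\ref{th:critical} persists for Poisson times, where rare long gaps could matter close to the threshold.

\section*{Appendix}

\subsection*{Preliminary lemmas and proof of Proposition \ref{prop:coef}}

Let $\gamma(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $\C\setminus[-1,1]$, extended by $0$ on $[-1,1]$. Put
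\[
G(z)=\int_0^\kappa\gamma\Big(\frac z{\sqrt{1-v^2}}\Big)dv,\qquad I_\kappa=\big[-\sqrt{1-\kappa^2},\sqrt{1-\kappa^2}\,\big].
\]
The following facts about Rakhmanov's measure are classical. We include their short proof.

\begin{lem}\label{lem:potential}
The density $\nu_\kappa$ has mass $\kappa$, and $\int\log|z-x|\,\nu_\kappa(x)\,dx=c_\kappa+G(z)$ for a real constant $c_\kappa$. The function $G$ is continuous and non-negative, and vanishes exactly on $I_\kappa$. The value $G(x+iy)$ is a non-decreasing function of $|x|$ and of $|y|$. Finally, $G(x+iy)/|y|\to\arcsin\kappa$ when $x+iy\to0$ with $y\ne0$.
\end{lem}

\begin{proof}
Integration in $v$ gives
\[
\nu_\kappa(x)=\int_0^\kappa\frac{{\bf 1}_{x^2<1-v^2}}{\pi\sqrt{1-v^2-x^2}}\,dv .
\]
The integrand is the arcsine probability density on $[-r,r]$ with $r=\sqrt{1-v^2}$, and the integral of $\log|z-x|$ against it is $\log(r/2)+\gamma(z/r)$. This proves the first sentence. For $s>0$, the set $\{\gamma=s\}$ is the ellipse $x^2/\cosh^2s+y^2/\sinh^2s=1$. Hence $\gamma$ is non-decreasing in $|x|$ and $|y|$, and $\gamma(x+iy)\sim|y|$ at the origin. The other claims follow by integration in $v$.
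\end{proof}

We also need some properties of $\varphi$. We have $|\sin z/z|\le e^{|\im z|}(1\wedge|z|^{-1})$, and at least $c|z|^{4/5}-1$ indices $j$ satisfy $\tau_j|z|\ge e$. Therefore
\begin{equation}\label{eq:phi}
|\varphi(z)|\le C\exp\big(\tau|\im z|-c|z|^{4/5}\big),\qquad z\in\C .
\end{equation}
Cauchy's estimates on $|z|=4S$ give $|\varphi(z)-q(z)|\le Ce^{4\tau S}2^{-\theta S}\le Ce^{-cS}$ for $|z|\le2S$. So $q$ also satisfies (\ref{eq:phi}) for $|z|\le2S$, and $q(0)=1$. The function $\widehat\varphi/2\pi$ is the density of a sum of independent uniform variables on the intervals $[-\tau_j,\tau_j]$. It is smooth, even, unimodal and supported in $[-\tau,\tau]$. In particular $\widehat\varphi(0)>0$.

\begin{proof}[Proof of Proposition \ref{prop:coef}]
For fixed $t$, the polynomial $s\mapsto P(s)q(t-s)$ has degree less than $\#\Nd$. Its Lagrange expansion at the nodes, evaluated at $s=t$, reads $P(t)=\sum_x\ell_x(t)P(x)$. Thus $R=X-\widetilde X$, and also $\sum_x\ell_x=1$.

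By Lemma~\ref{lem:potential} and (\ref{eq:param}), we can choose $\theta'<1/3$ so that
\begin{equation}\label{eq:Gsmall}
2\rho\,G(z)\le(\xi-2\tau)|\im z|\qquad\mbox{for }|z|\le2\theta' .
\end{equation}
Let $k$ be $A$-regular with $|k|\le\theta'S$. By (\ref{eq:regular}),
\begin{equation}\label{eq:count}
\#\big(\Nd\cap(t,t+1]\big)\le C\br{t-k}^{2/3}\quad\mbox{for all }t,\qquad \#\Nd\le CS .
\end{equation}

\smallskip\noindent{\bf (1) The node polynomial.}
For $\im w\ge1$, put $\Phi(w)=\int\log|w-t|\,dD(t)$. By Lemma~\ref{lem:potential},
\begin{equation}\label{eq:logLambda}
\log|\Lambda(w)|=c_S+2\rho S\,G(w/S)+\Phi(w),
\end{equation}
where $c_S$ does not depend on $w$. Integrate by parts in $\Phi(w)-\Phi(k+i)$, using the primitive $D-D(k)$. The boundary terms vanish, because $D$ is bounded and the difference of the two logarithms tends to $0$ at infinity. Therefore
\[
|\Phi(w)-\Phi(k+i)|\le\int|D(t)-D(k)|\,\Big|\frac1{t-w}-\frac1{t-k-i}\Big|\,dt
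\le C\br{w-k}\int\frac{dt}{|t-w|\,\br{t-k}^{1/3}} .
\]
Split the last integral at $|t-k|=|w-k|/2$ and at $|t-k|=2|w-k|$. Since $\im w\ge1$, it is at most $C\br{w-k}^{-1/3}\log\br{w-k}$. Hence
\begin{equation}\label{eq:Phi}
|\Phi(w)-\Phi(k+i)|\le C\br{w-k}^{3/4}.
\end{equation}
For a node $x$, (\ref{eq:regular}) and (\ref{eq:count}) give
\begin{equation}\label{eq:deriv}
\log\frac{|\Lambda(x+i)|}{|\Lambda'(x)|}
\le\sum_{x'\ne x}\Big(\log^+\frac1{|x-x'|}+\frac C{\br{x-x'}^2}\Big)\le C\br{x-k}^{2/3},
\end{equation}
because the left side equals $\frac12\sum_{x'\ne x}\log(1+|x-x'|^{-2})$.

\smallskip\noindent{\bf (2) The interpolation weights.}
Let $|z-k|\le\sqrt S+2$ and $w=\re z+i(1+|\im z|)$. Comparing the factors one by one gives $|\Lambda(z)/(z-x)|\le|\Lambda(w)|$. For large $S$ we have $|w|\le2\theta'S$ and $|z-x|\le2S$. From (\ref{eq:Gsmall}), (\ref{eq:logLambda})--(\ref{eq:deriv}) and $G\ge0$, we obtain
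\[
\Big|\frac{\Lambda(z)}{\Lambda'(x)(z-x)}\Big|\le C\exp\big((\xi-2\tau)|\im z|+C|z-k|^{3/4}+C|x-k|^{3/4}\big).
\]
Multiply by the bound (\ref{eq:phi}) for $q(z-x)$, and use $|x-k|^{3/4}\le|z-k|^{3/4}+|z-x|^{3/4}$. Since $3/4<4/5$,
\begin{equation}\label{eq:ell}
|\ell_x(z)|\le C\exp\big((\xi-\tau)|\im z|+C|z-k|^{3/4}-c|z-x|^{4/5}\big).
\end{equation}
By Cauchy's estimate, the same bound holds for $\ell_x'(t)$ when $t$ is real and $|t-k|\le\sqrt S+1$.

\smallskip\noindent{\bf (3) The residuals.}
For $f\in\F$, (\ref{eq:X}) gives $\|X(t)-X(s)\|_4\le C\br{t-s}$. Since $\sum_x\ell_x=1$,
\[
R(t)=\sum_x\ell_x(t)\big(X(t)-X(x)\big),\qquad \widetilde X'(t)=\sum_x\ell_x'(t)\big(X(x)-X(t)\big).
\]
So (\ref{eq:Rbound}) follows from (\ref{eq:count}) and (\ref{eq:ell}).

In $\int\psi_k\ell_x$, replace the segment $|t-k|\le\sqrt S$ by the upper half circle with the same end points. On that arc, (\ref{eq:phi}) and (\ref{eq:ell}) give
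\[
|e^{i\xi z}\varphi(z-k)\ell_x(z)|\le C\exp\big(CS^{3/8}-cS^{2/5}\big).
\]
There are at most $CS$ nodes and $\|X(x)\|_4\le CS$, so $\|\int\psi_k\widetilde X\|_4=O(S^{-\infty})$. Finally $\|\int\psi_kX-d_k\|_4=O(S^{-\infty})$ by (\ref{eq:phi}). This proves (\ref{eq:Rcoef}).
\end{proof}

We now pass from the coefficients to $f(\xi)$. Let $\mathcal K=\Z\cap[-\theta'S,\theta'S]$, and let $\mathcal K'$ be a deterministic subset containing at least three quarters of $\mathcal K$. Put $h=S^{-1/(2\beta+1)}$. For large $S$ and $|j|\le1/h$, the number $N_j$ of pairs $(k,l)\in\mathcal K'\times\mathcal K'$ with $k-l=j$ satisfies $N_j\ge\#\mathcal K/2-|j|\ge cS$. Define a real symmetric matrix and its form by
\[
B_{kl}=\frac{\chi_0(h(k-l))}{2\pi\,\widehat\varphi(0)^2\,N_{k-l}},\qquad B(x,y)=\sum_{k,l\in\mathcal K'}B_{kl}\,x_k\overline{y_l},
\]
with $B_{kl}=0$ when $|k-l|>1/h$. Since $(Sh)^{-1}=h^{2\beta}$, its operator norm and its entries satisfy
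\begin{equation}\label{eq:B}
\|B\|_{\rm op}\le Ch^{2\beta},\qquad \sum_{k,l}B_{kl}^2\le Ch^{2\beta}.
\end{equation}

\begin{lem}\label{lem:lag}
Let $f\in\F$, and let $d^*=(d_k^*)_{k\in\mathcal K'}$ be a random vector with $\sum_k\|d_k^*-d_k\|_4^2\le C$. Then
\[
\|B(d^*,d^*)-f(\xi)\|_2\le Ch^\beta,\qquad \|Bd^*\|_4\le Ch^\beta .
\]
\end{lem}

\begin{proof}
As $\widehat\varphi(\xi)=0$, we have $d_k=\int e^{ik(\xi+u)}\widehat\varphi(\xi+u)f^{1/2}(u)\,dW(u)$. The integrand is supported in $u<0$. So the Gaussian vector $d=(d_k)_{k\in\mathcal K'}$ satisfies $\E d_kd_l=0$ and
\[
\E d_k\overline{d_l}=\widehat F(k-l),\qquad\mbox{where } F(v)=\widehat\varphi(v)^2f(\xi+v).
\]
The function $F$ is supported in $[-\tau,\tau]$, and $\tau<\pi\wedge(\xi/3)$. Its $2\pi$-periodic extension $F_{\rm per}$ thus has a bounded H\"older norm of order $\beta$. The Schwartz function $\widehat\chi_0/2\pi$ has integral $1$, and its other moments vanish. Hence
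\[
\widehat\varphi(0)^2\,\E B(d,d)=\frac1{2\pi}\sum_j\chi_0(hj)\widehat F(j)
=\frac1{2\pi}\int\widehat\chi_0(v)F_{\rm per}(hv)\,dv=F(0)+O(h^\beta).
\]
The covariance matrix of $d$ has operator norm at most $2\pi\sup F\le C$. By (\ref{eq:B}) and the Gaussian moment formulas, $\operatorname{var}B(d,d)\le Ch^{2\beta}$ and $\|Bd\|_4\le Ch^\beta$. The vector $e=d^*-d$ satisfies $\|e\|_4\le C$. We conclude with
\[
|B(d^*,d^*)-B(d,d)|\le2|Bd|\,|e|+\|B\|_{\rm op}|e|^2,\qquad |Bd^*|\le|Bd|+\|B\|_{\rm op}|e| .\qedhere
\]
\end{proof}

All our lower bounds come from the next lemma, which is an application of Le Cam's two-point method (see Tsybakov, 2009). Fix an integer $r\ge H+1/2$, and put $\|U\|_*^2=\sum_{j=0}^r\int_\R|U^{(j)}|^2$.

\begin{lem}\label{lem:lower}
Let $h=h_n\in(0,1\wedge\xi]$ be deterministic. Let $\chi$ be either $0$ or $\chi_0((\cdot-t_*)/L)$, with deterministic $t_*$ and $1\le L\le Ch^{-2\beta-1}$. Suppose that there is a deterministic sequence $b_n\to0$ such that, with probability tending to $1$, the times have the following property. For $|u-\xi|\le h/2$,
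\begin{equation}\label{eq:hide}
(1-\chi(t_j))\,e^{iut_j}=Q_u(t_j)+U_u(t_j),\qquad 0\le j\le n,
\end{equation}
where $Q_u$ is a complex polynomial of degree at most $m$, $\|U_u\|_*\le b_n$, and both depend continuously on $u$ and measurably on the times. Then $\Risk(\F_H)\ge ch^\beta$ for large $n$.
\end{lem}

\begin{proof}
Put
\[
f_0(u)=a_0(1+u^2)^{-r},\qquad g(u)=a_1h^\beta\chi_0\big((|u|-\xi)/h\big).
\]
Fix $a_0>0$ so that $f_0$ satisfies the conditions of $\F_H$ with $M/2$ in place of $M$. For small $a_1>0$ we also have $f_0+g\in\F_H$. The constants below do not depend on $a_1$. Let $X_0$ and $Z=\int e^{iu\cdot}g^{1/2}dW$ be stationary Gaussian processes with spectral densities $f_0$ and $g$, independent of each other and of the times.

Condition on times for which (\ref{eq:hide}) holds. Extend (\ref{eq:hide}) to $-u$ by conjugation and integrate it against $g^{1/2}dW$. At the observation times this gives
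\[
Z=\chi Z+Q+U,\qquad\mbox{with } Q\in\mathcal P_m\mbox{ and }\E\|U\|_*^2\le Cb_n^2 .
\]

Let $\Sigma$ be the covariance matrix of $(X_0(t_j))_j$. For a function $V$ and a vector $(c_j)$, Fourier inversion and the Cauchy--Schwarz inequality give $|\sum c_jV(t_j)|^2\le C\|V\|_*^2\int|\sum c_je^{iut_j}|^2f_0(u)\,du$. In other words,
\begin{equation}\label{eq:rkhs}
\big|\Sigma^{-1/2}(V(t_j))_j\big|\le C\|V\|_* .
\end{equation}
Condition on $W$ and apply (\ref{eq:rkhs}) to the shift $U$. It follows that the samples of $X_0+\chi Z+U$ and of $X_0+\chi Z$ are at total variation distance at most $Cb_n$.

If $\chi\ne0$, let $\Gamma$ be the covariance matrix of $\Sigma^{-1/2}(\chi(t_j)Z(t_j))_j$. By (\ref{eq:rkhs}),
\[
\tr\Gamma\le C\,\E\|\chi Z\|_*^2\le Ca_1Lh^{\beta+1}.
\]
By Plancherel's formula, the map $v\mapsto\chi\int e^{iu\cdot}g^{1/2}(u)v(u)\,du$ has squared norm at most $C\sup g$ from $L^2(\R)$ to $\|\cdot\|_*$. With (\ref{eq:rkhs}), this gives $\|\Gamma\|_{\rm op}\le Ca_1h^\beta$. The Kullback--Leibler divergence of the sample of $X_0+\chi Z$ from that of $X_0$ is therefore
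\[
\tfrac12\tr\big(\Gamma-\log(I+\Gamma)\big)\le\tfrac14\tr\Gamma^2\le Ca_1^2Lh^{2\beta+1}\le Ca_1^2 .
\]
By Pinsker's inequality, their total variation distance is at most $Ca_1$.

It remains to remove $Q$, which depends on the times. Under both hypotheses take the random trend $\lambda P_0$, where $P_0\in\mathcal P_m$ has independent standard normal coefficients and is independent of everything else. Adding a fixed element of $\mathcal P_m$ to $\lambda P_0$ changes its law by an amount which tends to $0$ in total variation as $\lambda\to\infty$. By dominated convergence, for fixed $n$ we may thus discard $Q$, as well as the constants $X_0(0)$ and $Z(0)$ which are subtracted in (\ref{eq:X}).

Choose $a_1$ small, then $n$ large, then $\lambda$ large. The two laws of the data, times included, are then at total variation distance at most $1/2$. So the average of the two squared risks of any estimator is at least $g(\xi)^2/8=a_1^2h^{2\beta}/8$.
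\end{proof}

\subsection*{Proof of Theorem \ref{th:dense}}

Put $S=T_n/2$ and center the record on $[-S,S]$.

\begin{proof}[Proof of (i)]
Choose $\xi<\omega<\omega'$ such that $m\ge\omega'S$ for large $n$. Then choose $0<y'<y$ with $\omega\sinh y<\omega'(y-y')$. For $|u|\le\omega$, the function $z\mapsto e^{iuSz}$ is bounded by $e^{\omega S\sinh y}$ on $\{\gamma\le y\}$. By Bernstein's bound, its Chebyshev coefficient of order $j$ has modulus at most $2e^{\omega S\sinh y-jy}$. The Chebyshev polynomial of degree $j$ is bounded by $e^{jy'}$ on $\{\gamma\le y'\}$. So the remainder $E_u$ of the expansion after degree $m$ is at most $Ce^{-cS}$ on this fixed complex neighborhood of $[-1,1]$.

Let $\chi_1$ be a fixed smooth function on $\R$, equal to $1$ on $[-1,1]$ and supported in the interior of that neighborhood. By Cauchy's estimates, $U_u(t)=\chi_1(t/S)E_u(t/S)$ satisfies $\|U_u\|_*\le C\sqrt S\,e^{-cS}$. Lemma~\ref{lem:lower} applies with $\chi=0$ and a small constant $h$.
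\end{proof}

\begin{proof}[Proof of (ii)]
For the lower bound, apply Lemma~\ref{lem:lower} with $h=T_n^{-1/(2\beta+1)}$, $t_*=0$ and $L=4T_n$. Then $\chi=1$ on the record, and we can take $Q_u=U_u=0$.

For the upper bound, choose $\omega<\xi$ such that $m\le\omega S$ for large $n$. Taking $\kappa$ small, we can find $\rho$ with $\omega<2\rho\kappa$ and $2\rho\arcsin\kappa<\xi$. Put $\theta=(2\rho\kappa-\omega)/2$ and choose $\tau$ as in (\ref{eq:param}). Consider the points $t$ at which $\int_{-S}^t2\rho\,\nu_\kappa(s/S)\,ds$ reaches $1,2,\dots,\lfloor2\rho\kappa S\rfloor$. They are at least $1/\rho$ apart. Take as nodes the observation times nearest to them.

By (\ref{eq:dense}), $\max_j\Delta_j\to0$. So for large $n$ the nodes are at least $1/(2\rho)$ apart, $|D|\le2$ and $\#\Nd\ge m+1+\theta S$. Every integer is then $A$-regular for a fixed $A$. Take $\mathcal K'=\mathcal K$ and
\[
d_k^*=\sum_jR(t_j)\int_{t_j}^{t_{j+1}}\psi_k(t)\,dt,\qquad \widehat f=B(d^*,d^*).
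\]
These are the empirical coefficients of Bardet and Bertrand, applied to the residuals. Write $\underline t=t_j$ for $t\in[t_j,t_{j+1})$, and put $w_{jk}=\br{t_j-k}^{-2}$ and $\alpha=(1-2H)_+$. We claim that
\begin{equation}\label{eq:riemann}
\Big\|\int\psi_k(t)\big(R(t)-R(\underline t)\big)dt\Big\|_4^2\le C\sum_jw_{jk}\Delta_j^{3-\alpha}.
\end{equation}
We have $\sum_kw_{jk}\le C$ and $3-\alpha=2+(2H\wedge1)$. Hence (\ref{eq:riemann}), (\ref{eq:Rcoef}) and (\ref{eq:dense}) give $\sum_k\|d_k^*-d_k\|_4^2\to0$, and Lemma~\ref{lem:lag} completes the proof.

To prove (\ref{eq:riemann}), treat the two terms of $R=X-\widetilde X$ separately. By (\ref{eq:Rbound}) and (\ref{eq:phi}), the squared norm of the term in $\widetilde X$ is at most
\[
C\Big(\sum_jw_{jk}\Delta_j^2\Big)^2\le C\sum_jw_{jk}\Delta_j^3 ,
\]
where we used $\sum_jw_{jk}\Delta_j\le C$. The term in $X$ is Gaussian, with second moment $\int u^2|\widehat\Psi(u)|^2f(u)\,du$, where
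\[
\Psi=\sum_j\Psi_j,\qquad \Psi_j(s)={\bf 1}_{[t_j,t_{j+1})}(s)\int_s^{t_{j+1}}\psi_k(t)\,dt .
\]
The supremum of $|\Psi_j|$ and the total variation of $\Psi_j$ are at most $Cw_{jk}\Delta_j$. The frequencies $|u|\le2\xi$ contribute at most $C(\int|\Psi|)^2\le C\sum_jw_{jk}\Delta_j^3$. The other frequencies contribute at most $C\int|u|^\alpha|\widehat\Psi|^2$. If $\alpha=0$, Plancherel's formula gives the claim. If $0<\alpha<1$, the $\Psi_j$ live on disjoint intervals, and so
\begin{align*}
\int|u|^\alpha|\widehat\Psi(u)|^2du&=C\iint\frac{|\Psi(s+y)-\Psi(s)|^2}{|y|^{1+\alpha}}\,ds\,dy\\
&\le C\sum_jw_{jk}\Delta_j^2\int\frac{|y|\wedge\Delta_j}{|y|^{1+\alpha}}\,dy\le C\sum_jw_{jk}\Delta_j^{3-\alpha}.\qedhere
\end{align*}
\end{proof}

\subsection*{Proof of Theorem \ref{th:poisson}}

\begin{proof}[Proof of (i)]
Choose $\omega>\xi$ and $0<\kappa<\mu$ such that $a:=\omega\delta/2<\arcsin\kappa$. Put $S=n\delta/2$ and $y_j=t_j/S-1$. Almost surely $\max_{j\le n}|y_j-(2j/n-1)|\to0$, and we work on this event.

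Let $p=2\nu_\kappa$ on $I_\kappa$ and $p=1$ elsewhere. This is a continuous function with values in $[0,1]$. Select the point $y_j$ when
\[
\Big\lfloor\sum_{l\le j}p(y_l)\Big\rfloor>\Big\lfloor\sum_{l<j}p(y_l)\Big\rfloor .
\]
Every $y_j$ outside $I_\kappa$ is selected. The counting measure of the selected points, divided by $n$, converges weakly to $\nu_\kappa(x)\,dx$. In particular there are at most $m$ of them for large $n$. Let $\Lambda_n$ be the monic polynomial with these zeros. By Lemma~\ref{lem:potential},
\begin{equation}\label{eq:nthroot}
n^{-1}\log|\Lambda_n(z)|\le c_\kappa+G(z)+o(1)
\end{equation}
uniformly on compact subsets of $\C$, with equality on compact subsets of $\C\setminus[-1,1]$. The equality follows directly from weak convergence. For the inequality, replace $\log|z-x|$ by the larger continuous kernel $\log(|z-x|\vee s)$ and let $s\to0$; the error is $O(s)$ because $\nu_\kappa$ is bounded.

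By Lemma~\ref{lem:potential} again, there is $y_*>0$ with $G(iy_*)>ay_*$ and $G(2)>ay_*$. Let $\mathcal C$ be the boundary of the rectangle with corners $\pm2\pm iy_*$. The monotonicity of $G$ shows that $G\ge ay_*+3c_0$ on $\mathcal C$, for some $c_0>0$. Choose a compact complex neighborhood $\mathcal V$ of $I_\kappa$, strictly inside $\mathcal C$, on which $G\le c_0$.

Let $E_u$ be the error in the Lagrange interpolation of $z\mapsto e^{iuS(z+1)}$ at the selected points. Hermite's formula gives
\[
E_u(z)=\frac1{2\pi i}\oint_{\mathcal C}\frac{\Lambda_n(z)}{\Lambda_n(\zeta)}\,\frac{e^{iuS(\zeta+1)}}{\zeta-z}\,d\zeta .
\]
For $|u|\le\omega$, the exponential has modulus at most $e^{nay_*}$ on $\mathcal C$. So (\ref{eq:nthroot}) gives $|E_u|\le e^{-c_0n}$ on $\mathcal V$ for large $n$.

Let $\chi_1$ be a fixed smooth function on $\R$, equal to $1$ on $I_\kappa$ and supported in the interior of $\mathcal V$. Since $E_u$ vanishes at every $y_j$ outside $I_\kappa$, we have $E_u(y_j)=(\chi_1E_u)(y_j)$ for all $j$. Thus (\ref{eq:hide}) holds with $\chi=0$ and $U_u(t)=(\chi_1E_u)(t/S-1)$. By Cauchy's estimates, $\|U_u\|_*\le C\sqrt n\,e^{-c_0n}$. Lemma~\ref{lem:lower} applies with a small constant $h$.
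\end{proof}

Part (ii) requires one more lemma.

\begin{lem}\label{lem:regular}
Let $\Nd$ be a Poisson process with intensity $2\rho\,\nu_\kappa(t/S)$. There is a constant $A$ such that, with probability at least $1-C/S$, at least three quarters of the elements of $\mathcal K$ are $A$-regular.
\end{lem}

\begin{proof}
For $j\in\Z$, put
\[
V_j=\sum_{x\in\Nd\cap(j,j+1]}\Big(1+\sum_{x'\in\Nd\setminus\{x\}}\log^+\frac1{|x-x'|}\Big).
\]
This is an increasing function of the set $\Nd\cap(j-1,j+2]$. It is thus stochastically dominated by the same quantity for a Poisson process with constant intensity $\rho$. Conditioning on the number of points in this interval shows that each moment of $V_j$ is bounded uniformly in $j$ and $S$. Now define
\[
Z_{kj}=|D(k+j)-D(k)|^{12}+V_{k+j}^{12},\qquad Z_k=\sum_{j\in\Z}\br j^{-8}Z_{kj}.
\]
We have $|D(t)-D(j)|\le V_j+\rho$ on $(j,j+1]$. Hence $Z_k\le A_0$ implies (\ref{eq:regular}), with $A$ depending only on $A_0$ and $\rho$.

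Up to its sign, $D(k+j)-D(k)$ is a centered Poisson variable with parameter at most $\rho|j|$. So $\|Z_{kj}\|_2\le C\br j^6$. Moreover $Z_{kj}$ and $Z_{k'j}$ are independent when $|k-k'|>2|j|+4$. The average of $Z_k$ over $\mathcal K$ therefore has mean at most $C_1=C\sum_j\br j^{-2}$, and standard deviation at most
\[
C\sum_j\br j^{-2}\big(\br j/S\big)^{1/2}\le CS^{-1/2}.
\]
By Chebyshev's inequality, this average is at most $C_1+1$ with probability at least $1-C/S$. In that case $Z_k\le4(C_1+1)$ for at least three quarters of the $k\in\mathcal K$.
\end{proof}

\begin{proof}[Proof of (ii)]
For the lower bound, apply Lemma~\ref{lem:lower} with $h=n^{-1/(2\beta+1)}$, $t_*=0$ and $L=8n\delta$. With probability tending to $1$, we have $\chi=1$ on the record. As $\F_H\subset\F$, it remains to bound $\Risk(\F)$ from above.

\smallskip\noindent{\bf (1) The estimator.}
Since $\Omega<\xi$, we can choose $\kappa\in(\mu,1)$, $\rho<1/\delta$ and $\lambda\in(0,1)$ such that
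\[
2\rho\arcsin\kappa<\xi,\qquad \lambda\rho\delta\kappa>\mu .
\]
Put $S=\lambda n\delta/2$. There is $\theta>0$ with $2\rho\kappa S\ge m+1+2\theta S$ for large $n$. Choose $\tau$ as in (\ref{eq:param}).

The infinite sequence $(t_j)_{j\ge1}$ is a Poisson process with intensity $1/\delta$. We build a statistic from its points in $[0,2S]$, an interval which we recenter to $[-S,S]$. All these points are observed unless $T_n<2S$. On that event we return $0$, which adds at most $M^2e^{-cn}$ to the squared risk.

Put $\rho'=(1/\delta-\rho)/2$. By marking the points independently, extract three independent Poisson processes on $[-S,S]$: the nodes $\Nd$, with intensity $2\rho\,\nu_\kappa(t/S)$, and two processes $\Nd_1,\Nd_2$, each with intensity $\rho'$. Let $\mathcal K'$ be the set of $A$-regular elements of $\mathcal K$. By Lemma~\ref{lem:regular} and Chebyshev's inequality, the conditions
\[
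\#\Nd\ge m+1+\theta S,\qquad \#\mathcal K'\ge\tfrac34\,\#\mathcal K
\]
hold with probability at least $1-C/S$. If they fail we return $0$, at a cost of at most $C/S$ in squared risk. Otherwise we put
\[
d_k^{(a)}=\frac1{\rho'}\sum_{t\in\Nd_a}\psi_k(t)R(t)\quad(a=1,2),\qquad \widehat f=\re B\big(d^{(1)},d^{(2)}\big).
\]

\smallskip\noindent{\bf (2) Its risk.}
Condition on nodes which satisfy the two conditions. Write $d^{(a)}=d^*+\zeta^{(a)}$, where $d_k^*=\int\psi_kR$. By (\ref{eq:Rcoef}), Lemma~\ref{lem:lag} applies to the Gaussian vector $d^*$.

Given $X$, the vectors $\zeta^{(1)}$ and $\zeta^{(2)}$ are independent and centered. Put $v_k=\int|\psi_k|R^2$. Since $\sum_k|\psi_k(t)|\le C$, the variance formula for Poisson sums and the Cauchy--Schwarz inequality give, for any numbers $c_k$,
\begin{equation}\label{eq:campbell}
\E\Big[\Big|\sum_kc_k\zeta_k^{(a)}\Big|^2\,\Big|\,X\Big]=\frac1{\rho'}\int\Big|\sum_kc_k\psi_k\Big|^2R^2\le C\sum_k|c_k|^2v_k .
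\end{equation}
By (\ref{eq:Rbound}) and (\ref{eq:phi}), $\|v_k\|_2\le C$ for $k\in\mathcal K'$. Applying (\ref{eq:campbell}) twice, and then (\ref{eq:B}), we get
\[
\E\big|B(\zeta^{(1)},\zeta^{(2)})\big|^2\le C\sum_{k,l}B_{kl}^2\,\E(v_kv_l)\le Ch^{2\beta}.
\]
Applying it once, and using that $d^*$ is Gaussian, we get
\[
\E\big|B(\zeta^{(a)},d^*)\big|^2\le C\sum_k\|v_k\|_2\,\|(Bd^*)_k\|_4^2\le C\,\E|Bd^*|^2\le Ch^{2\beta}.
\]
Together with Lemma~\ref{lem:lag}, these bounds give $\|\widehat f-f(\xi)\|_2\le Ch^\beta$, where $h=S^{-1/(2\beta+1)}$. The two exceptional events add at most $C/S\le Ch^{2\beta}$ to the squared risk.
\end{proof}

\subsection*{Proof of Theorem \ref{th:critical}}

We drop the index $n$ from $T,\delta,\Omega,\varepsilon$ and $h^*$. Put
\[
\eta=|\varepsilon|\vee h^*,\qquad
h=\begin{cases}(T\sqrt\varepsilon)^{-1/(2\beta+1)}&\mbox{if }\varepsilon\ge h^*,\\ \eta&\mbox{otherwise.}\end{cases}
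\]
The theorem states that $\Risk(\F_H)\asymp h^\beta$. We have $\eta\to0$ and, for large $n$,
\begin{equation}\label{eq:scales}
T^{-1/(2\beta+1)}\le h\le\eta,\qquad \eta\ge T^{-2/7},\qquad T\sqrt\eta\,h^{2\beta+1}\ge1 .
\end{equation}
The last relation is an equality when $\varepsilon\ge-h^*$.

Center the grid, so that $t_j=(j-n/2)\delta$, and put
\[
S=\frac{(n+1)\delta}2,\qquad b(t)=1-\frac{t^2}{S^2},\qquad \sigma(u)=\frac2\delta\sin\frac{u\delta}2,\qquad e_u(t)=e^{iut}.
\]
Functions are identified with their vectors of values on the grid. Let $\Pi$ be the orthogonal projection of $\C^{n+1}$ on the polynomials of degree at most $m$. Put $E_0=\sigma(\Omega)^2=(m+1)^2/S^2$. For large $n$ and $u\in[\xi/2,2\xi]\setminus\{\Omega\}$,
\begin{equation}\label{eq:sigma}
c\le\frac{\sigma(u)^2-E_0}{u-\Omega}\le C .
\end{equation}

\begin{lem}\label{lem:grid}
Let $u\in[\xi/2,2\xi]$, and let $a$ be a smooth function on $\R$ with $|a^{(p)}|\le C_pT^{-p/2}$ for all $p\ge0$. The following bounds are uniform in $u$.
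\begin{enumerate}
\item If $b(t)\sigma(u)^2\ge E_0+c\eta$ on the support of $a$, then $|\Pi(ae_u)|=O(T^{-\infty})$.
\item If $b(t)\sigma(u)^2\le E_0-c\eta$ on the support of $a$, then $|(I-\Pi)(ae_u)|=O(T^{-\infty})$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\nabla v(t)=\delta^{-1}\big(v(t+\delta/2)-v(t-\delta/2)\big)$ and $\mathcal Lv=-\nabla(b\nabla v)$. This is the classical difference operator of the discrete Chebyshev polynomials. Since $b(\pm S)=0$, it acts on the values on the grid as a symmetric matrix. It does not raise the degree of a polynomial, and in degree $k$ it multiplies the leading coefficient by $k(k+1)/S^2$. Hence $\Pi$ is the spectral projection of $\mathcal L$ on the eigenvalues smaller than $E_0$.

A smooth partition of unity at scale $\sqrt T$ splits $a$ into pieces which satisfy the same hypotheses. Only $O(\sqrt T)$ of them meet the grid, so it is enough to treat one such piece. Let $t_*$ be a point of its support. Denote by $\mathcal A$ the class of functions supported within $O(\sqrt T)$ of $t_*$ whose derivative of each order $p$ is $O(T^{-p/2})$. For $a\in\mathcal A$, put $a^\sharp(t)=\big(a(t+\delta/2)+a(t-\delta/2)\big)/2$. Then
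\[
\nabla(ae_u)=\big(i\sigma(u)\,a^\sharp+\cos(u\delta/2)\,\nabla a\big)e_u .
\]
The functions $a^\sharp-a$, $\nabla a$ and $(b-b(t_*))a$ all belong to $T^{-1/2}\mathcal A$. With $E=b(t_*)\sigma(u)^2$, it follows that $\mathcal L-E$ maps $\mathcal Ae_u$ into $T^{-1/2}\mathcal Ae_u$. By iteration,
\[
|(\mathcal L-E)^p(ae_u)|\le C_p\sqrt n\,T^{-p/2}.
\]
In either case of the lemma, the projection concerned involves only eigenvalues at distance at least $c\eta$ from $E$. By (\ref{eq:scales}), the projected vector has norm at most $C_p\sqrt n\,T^{-3p/14}$. This concludes the proof, since $p$ is arbitrary and $n$ is a power of $T$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $|u-\xi|\le h/2$. If $\varepsilon<-h^*$, then $u\le\Omega-\eta/2$, and we take $\chi=0$. Otherwise $u\le\Omega+3\eta/2$, and we take $\chi=\chi_0(\cdot/L)$ with $L=C_1T\sqrt\eta$, so that $Lh^{2\beta+1}=C_1$. In this second case, $b\le1-cC_1^2\eta$ on the support of $1-\chi$.

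By (\ref{eq:sigma}), if $C_1$ is large enough, the second part of Lemma~\ref{lem:grid} applies to $a=1-\chi$ in both cases. Put $Q_u=\Pi(ae_u)$ and
\[
U_u(t)=\sum_j\big((I-\Pi)(ae_u)\big)_j\ \chi_0\big((t-t_j)/\delta\big).
\]
Then (\ref{eq:hide}) holds. Since $1/\delta$ is a power of $T$, $\|U_u\|_*=O(T^{-\infty})$. Lemma~\ref{lem:lower} gives $\Risk(\F_H)\ge ch^\beta$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $a=\chi_0(\cdot/L)$ with $L=c_1T\sqrt\eta$. Let $K$ be a polynomial such that $\int_2^3K=1$ and $\int_2^3v^pK(v)\,dv=0$ for the integers $1\le p<\beta$. Define
\[
J(\omega)=\delta\sum_ja(t_j)e^{-i\omega t_j}\big((I-\Pi)Y\big)_j,\qquad
\widehat f=\frac1{2\pi L\int\chi_0^2}\int_2^3K(v)\,|J(\xi+hv)|^2dv .
\]
This estimator does not depend on the trend. The frequencies $\omega\in[\xi+2h,\xi+3h]$ satisfy $\omega\ge\Omega+\eta$, and $b\ge1-c_1^2\eta$ on the support of $a$. For small $c_1$, the first part of Lemma~\ref{lem:grid} applies. As $\|X(t_j)\|_4\le CT$, we obtain
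\[
J(\omega)=\int\big(\Theta(u-\omega)-\Theta(-\omega)\big)f^{1/2}(u)\,dW(u)+O(T^{-\infty})
\]
in the norm $\|\cdot\|_4$, where, by the Poisson summation formula,
\[
\Theta(v)=\delta\sum_ja(t_j)e^{ivt_j}=\sum_{l\in\Z}(-1)^{nl}L\,\widehat\chi_0\big(L(v-2\pi l/\delta)\big).
\]

Let $I_h=[\xi+h,\xi+4h]$ and $\mathcal B=I_h+(2\pi/\delta)\Z$. For large $n$, the set $\mathcal B$ meets neither $-\mathcal B$ nor $[-\xi/2,\xi/2]$. By (\ref{eq:scales}), $Lh\ge c\sqrt T$. So $\Theta(u-\omega)$ and its derivative are $O(T^{-\infty})$ for $u\notin\mathcal B$, and there
\[
|\Theta(u-\omega)-\Theta(-\omega)|\le(1\wedge|u|)\,O(T^{-\infty}).
\]
On $\mathcal B$ we may drop $\Theta(-\omega)$ and all terms of the series but the nearest one, with a uniform error $O(T^{-\infty})$. Since $\int(1\wedge u^2)f\le M$, we get $\|J(\omega)-J_0(\omega)\|_4=O(T^{-\infty})$, uniformly in $\omega$. Here $J_0$ is a centered Gaussian process with $\E J_0(\omega)J_0(\omega')=0$ and
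\[
\E J_0(\omega)\overline{J_0(\omega')}=L^2\int_{I_h}\widehat\chi_0\big(L(u-\omega)\big)\,\widehat\chi_0\big(L(u-\omega')\big)\sum_{l\in\Z}f(u+2\pi l/\delta)\,du .
\]
For $f\in\F_H$ the last sum is $f(u)+O(\delta^{2H+1})$, and $f$ is Lipschitz on $I_h$. Consequently
\[
\frac{\E|J_0(\omega)|^2}{2\pi L\int\chi_0^2}=f(\omega)+O\big(L^{-1}+\delta^{2H+1}\big),\qquad
\big|\E J_0(\omega)\overline{J_0(\omega')}\big|\le\frac{CL}{\br{L(\omega-\omega')}^2}.
\]
The covariance of $|J_0(\omega)|^2$ and $|J_0(\omega')|^2$ is $|\E J_0(\omega)\overline{J_0(\omega')}|^2$. Using the moments of $K$ for the bias, we conclude that
\[
\|\widehat f-f(\xi)\|_2\le C\big(h^\beta+L^{-1}+\delta^{2H+1}+(Lh)^{-1/2}\big).
\]
The condition on $d$ reads $\delta^{2H+1}\le T^{-\beta/(2\beta+1)}$. With (\ref{eq:scales}), each of the four terms is $O(h^\beta)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
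\small
\item Adcock, B. and Huybrechs, D. (2011). On the resolution power of Fourier extensions for oscillatory functions. arXiv:1105.3426.
\item Bardet, J.-M. and Bertrand, P.~R. (2010). A nonparametric estimator of the spectral density of a continuous-time Gaussian process observed at random times. {\em Scand. J. Statist.} {\bf 37}, 458--476. Statements are numbered as in arXiv:0805.0074.
\item Chan, K.~H., Hayya, J.~C. and Ord, J.~K. (1977). A note on trend removal methods: the case of polynomial regression versus variate differencing. {\em Econometrica} {\bf 45}, 737--744.
\item Geoga, C.~J. and Beckman, P.~G. (2025). Fast nonparametric spectral density estimation from irregularly sampled data. arXiv:2503.00492.
\item Gottlieb, D. and Orszag, S.~A. (1977). {\em Numerical Analysis of Spectral Methods: Theory and Applications}. SIAM.
\item Hannan, E.~J. (1958). The estimation of the spectral density after trend removal. {\em J. Roy. Statist. Soc. B} {\bf 20}, 323--333.
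\item Huang, X. (2026). Polynomial spaces are locally Paley--Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844.
\item Ingham, A.~E. (1934). A note on Fourier transforms. {\em J. London Math. Soc.} {\bf 9}, 29--32.
\item Ivanov, K.~G. and Totik, V. (1990). Fast decreasing polynomials. {\em Constr. Approx.} {\bf 6}, 1--20.
\item Jones, R.~H. (1962). Spectral analysis with regularly missed observations. {\em Ann. Math. Statist.} {\bf 33}, 455--461.
\item Kartsioukas, R., Stoev, S. and Hsing, T. (2023). Spectral density estimation of function-valued spatial processes. arXiv:2302.02247.
\item Kuijlaars, A.~B.~J. (2023). Extremal polynomials on the $n$-grid. arXiv:2301.01591.
\item Lii, K.-S. and Masry, E. (1994). Spectral estimation of continuous-time stationary processes from random sampling. {\em Stochastic Process. Appl.} {\bf 52}, 39--64.
\item Masry, E. (1978). Poisson sampling and spectral estimation of continuous-time processes. {\em IEEE Trans. Inform. Theory} {\bf 24}, 173--183.
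\item Nelson, C.~R. and Kang, H. (1981). Spurious periodicity in inappropriately detrended time series. {\em Econometrica} {\bf 49}, 741--751.
\item Parzen, E. (1963). On spectral analysis with missing observations and amplitude modulation. {\em Sankhy\=a A} {\bf 25}, 383--392.
\item Rakhmanov, E.~A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. {\em Sb. Math.} {\bf 187}, 1213--1228.
\item Rakhmanov, E.~A. (2007). Bounds for polynomials with a unit discrete norm. {\em Ann. of Math.} {\bf 165}, 55--88.
\item Shapiro, H.~S. and Silverman, R.~A. (1960). Alias-free sampling of random noise. {\em J. Soc. Indust. Appl. Math.} {\bf 8}, 225--248.
\item Tsybakov, A.~B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.
\end{list}

\end{document}
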